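# The Complexity of the Adaptive Value of Information in POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for partially observable Markov decision processes (POMDPs) can skip observation branches wherever the value of information (VOI) is small. Laouar, Ho, and Sunberg (2026) formalize this idea by an adaptive value function, which takes an open-loop backup whenever it is within a fraction $\kappa$ of the closed-loop backup. We ask whether this function is easier to compute than the optimal value it approximates, and show that it is harder. On fully observable models, where $\kappa=0$ is in P and $\kappa=1$ is in NP, every fixed $\kappa$ in between is PSPACE-complete. For rewards in $[0,1]$, we determine the exact worst-case regret $\rho^*$. When $\kappa$ is below the discount factor, error $\rho^*/2$ is attainable in polynomial time and every smaller constant error is PSPACE-hard. With a binary horizon, approximation is EXPSPACE-hard for one fixed model, and convergence as the horizon grows is undecidable. The cause is that the adaptive backup solves a two-player game. Carrying the penalty into the backed-up value removes these effects and preserves the worst-case regret guarantee.

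## Introduction

An agent that cannot see its state must plan for what it may observe. The number of action-observation histories grows exponentially with the horizon, and much of POMDP planning consists of deciding which histories can be left out.

Laouar, Ho, and Sunberg (2026) base this decision on the value of information. At each belief they compare a backup that ignores the next observation with one that uses it, and they keep the first unless it loses more than a fraction $\kappa$. They bound the regret of the resulting *adaptive value*. They also propose a tree search, VOIMCP, that estimates this value and performs well on benchmarks.

This raises a basic question: **is the adaptive value easier to compute than the optimal value?** It appears to interpolate between closed-loop and open-loop planning, so one would expect it to be no harder than the harder of the two.

In this work, we show that the interpolation is harder than both endpoints, already on fully observable models (MDPs). The reason is that the backup is not monotone. Suppose that delaying an observation by one step is tolerated but delaying it by two is not. Then a belief is closed-loop exactly when none of its open-loop successors is closed-loop. This is the rule that defines the losing positions of a two-player game.

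We turn this observation into a general simulation of games, and amplify the outcome of the game to the full width of the regret bound. This gives an exact approximation threshold and an unconditional separation from the optimal value. We then show that a *priced* variant of the backup avoids the difficulty. The table summarizes the results for MDPs with fixed $0<\kappa<\gamma<1$, where $\gamma$ is the discount factor.

| Task | Optimal | Open-loop | **Adaptive** | Priced |
|---|---|---|---|---|
| Exact value, unary horizon | P | in NP | **PSPACE-complete** | in NP |
| Small constant error, unary horizon | P | P | **PSPACE-hard** | P |
| Small constant error, binary horizon | P | P | **EXPSPACE-hard** | P |
| Limit as the horizon grows | exists | exists | **existence undecidable** | exists |

## Related Work

The value of information originates with Howard (1966). Flaspohler, Roy, and Fisher (2020) switch between open-loop and closed-loop backups with an absolute threshold, and Laouar, Ho, and Sunberg (2026) use a relative one. Both prove regret bounds. Kong and Indelman (2026) cite the cost of computing VOI as a reason to develop other open-loop bounds. We know of no earlier classification of the complexity of either thresholded recursion.

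Hardness is known for other notions of VOI. Krause and Guestrin (2009) study observation selection in graphical models. Berker et al. (2026) maximize the gain from information over all payoffs in an extensive-form problem, and obtain NP- and $\Sigma_2^p$-completeness. In contrast, our payoffs are given, and the hardness comes from nesting the VOI test inside itself.

Papadimitriou and Tsitsiklis (1987) show that finite-horizon planning is in P with full observation, NP-complete with none, and PSPACE-complete with partial observation. We reuse their device of hiding a random clause in the state. Lusena, Goldsmith, and Mundhenk (2001) and Madani, Hanks, and Condon (2003) prove inapproximability and undecidability results for POMDPs. Balaji et al. (2019) show that finding exactly optimal actions in MDPs with a binary horizon is EXPTIME-complete. When the discount factor and the additive accuracy are fixed, truncating the horizon makes the optimal value easy in all these models. Our lower bounds hold in that regime.

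The alternating pattern behind our construction is familiar from the procrastination of sophisticated present-biased agents (O'Donoghue and Rabin 1999). Kleinberg, Oren, and Raghavan (2017) prove NP-hardness for agents that also anticipate a sunk-cost bias. Our long-horizon results use standard encodings for probabilistic automata (Turakainen 1969; Paz 1971). They also use the idea of fixing a system and giving only its size as input (Gottesman and Irani 2009). The priced backup is a multiplicative form of the sensing costs of Hansen, Barto, and Zilberstein (1996).

## Partially Observable Markov Decision Processes

A POMDP is a tuple $(\mathcal S,\mathcal A,\mathcal O,\mathcal T,\mathcal R,\mathcal Z,D,b_0,\gamma)$. It has finite state, action, and observation sets, transition, reward, and observation functions, a horizon, an initial belief, and a discount factor. Throughout, rewards lie in $[0,1]$. In computational statements, models are explicit tables of rational numbers. For $\gamma<1$, put $V_{\max}=1/(1-\gamma)$.

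Let $r(b,a)$ be the expected reward at belief $b$. Let $\tau(b,a)$ be the distribution of the next state, and let $\tau(b,a,o)$ be its posterior given the observation $o$. The open-loop and closed-loop backups of a function $V$ are

$$
\begin{aligned}
\mathbb B^{OL}V(b)&=\max_a\{r(b,a)+\gamma V(\tau(b,a))\},\\
\mathbb B^{CL}V(b)&=\max_a\{r(b,a)+\gamma\,\mathbb E_o V(\tau(b,a,o))\}.
\end{aligned}
$$

The optimal value satisfies $V_0^*=0$ and $V_d^*=\mathbb B^{CL}V_{d-1}^*$. It is convex in the belief (Smallwood and Sondik 1973).

An *MDP* is a POMDP whose observation is the new state. An open-loop step in an MDP can still produce a mixed belief. We identify each state with the belief concentrated on it.

## Value of Information for POMDPs

### Adaptive Value of Information

Fix $\kappa\in[0,1]$ and write $q=1-\kappa$. For nonnegative rewards, the adaptive value of Laouar, Ho, and Sunberg (their $\hat V_d^*$) is given by $\hat V_0=0$ and

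$$
\hat V_d=F\big(\mathbb B^{OL}\hat V_{d-1},\ \mathbb B^{CL}\hat V_{d-1}\big),
\qquad
F(x,y)=\begin{cases}x,&x\ge qy,\\ y,&x<qy.\end{cases}
\tag{1}
$$

We call the step *open-loop* in the first case and *closed-loop* in the second. At $\kappa=0$ this is the optimal value, and at $\kappa=1$ it is the open-loop value.

The penalty in (1) selects a mode but is not passed up the tree. The *priced value* uses the same test and retains the penalty:

$$
W_0=0,\qquad W_d=\max\{\mathbb B^{OL}W_{d-1},\ q\,\mathbb B^{CL}W_{d-1}\}.
\tag{2}
$$

Our MDPs have an absorbing state $\bot$ with zero reward. Moving a fraction of a belief to $\bot$ scales both the expected reward and the rest of the next-state distribution. Since $F(\lambda x,\lambda y)=\lambda F(x,y)$, induction on $d$ gives

$$
\hat V_d(\lambda b+(1-\lambda)\bot)=\lambda\hat V_d(b),\qquad 0\le\lambda\le1.
\tag{3}
$$

### Exact Suboptimality

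Laouar, Ho, and Sunberg bound the regret by $\kappa/(1-\gamma)^2$ uniformly in the horizon. To locate the approximation threshold, we need the exact constant. Define

$$
L=\max\Big\{1,\frac{q}{1-q\gamma}\Big\},\qquad
\rho^*=V_{\max}-L=\frac1{1-\gamma}\min\Big\{\gamma,\frac{\kappa}{1-\gamma+\gamma\kappa}\Big\}.
$$

**Theorem 1 (Exact Regret).** *Let $\kappa,\gamma\in(0,1)$. In every POMDP and at every depth,*

$$
V_d^*-\rho^*\le W_d\le\hat V_d\le V_d^*.
$$

*No constant smaller than $\rho^*$ bounds $V_d^*-\hat V_d$, even on MDPs.*

*Proof.* For $x,y\ge0$ we have $\max\{x,qy\}\le F(x,y)\le\max\{x,y\}$. Both backups are monotone, and convexity gives $\mathbb B^{OL}V^*_{d-1}\le\mathbb B^{CL}V^*_{d-1}$. Induction yields $W_d\le\hat V_d\le V_d^*$.

Let $\bar r_t\in[0,1]$ be the expected reward of an optimal policy at time $t$. Unrolling $W_d\ge q\,\mathbb B^{CL}W_{d-1}$ along this policy gives $W_d\ge\sum_{t<d}q^{t+1}\gamma^t\bar r_t$. Hence

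$$
V_d^*-W_d\le\sum_{t\ge0}\gamma^t(1-q^{t+1})=V_{\max}-\frac q{1-q\gamma}.
$$

For $d\ge1$ we also have $W_d\ge\bar r_0$, so $V_d^*-W_d\le V_{\max}-1$. This proves the inequalities.

For tightness, take a rational $p\in(0,1)$ with $L_p:=1/(1-\gamma p)>L$. Since $1\le L<V_{\max}$, we can make $L_p$ arbitrarily close to $L$. Fix a rational distribution $\pi$ on finitely many *keys* whose largest probability is $p$.

A *ladder* has a state $(j,k)$ for each rung $0\le j\le J$ and key $k$.

- For $j\ge1$, the action "guess $k$" at $(j,k)$ pays $1$ and moves to $(j-1,k')$ with $k'\sim\pi$.
- At $(0,k)$, "guess $k$" pays a fixed reward $r_0$ and moves to a fixed exit state.
- Every other action pays $0$ and moves to $\bot$.

Start at rung $J$ with a horizon greater than $J$. Let $z_j$ be the adaptive value of $(j,k)$ at the time that rung is reached. It does not depend on $k$. At the belief $\pi$ on rung $j$, equation (3) shows that guessing $k$ is worth $\pi_k$ times what it is worth at $(j,k)$, in either mode. That belief therefore has value $pz_j$, and

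$$
z_{j+1}=F(1+\gamma pz_j,\ 1+\gamma z_j).
\tag{4}
$$

This step is open-loop exactly when $\Delta_p(z_j)\ge0$, where

$$
\Delta_p(z)=1+\gamma pz-q(1+\gamma z).
$$

The function $\Delta_p$ is affine, with $\Delta_p(0)=\kappa>0$ and $\Delta_p(L_p)=(1-q\gamma)L_p-q>0$. Take $r_0=0$ and exit to $\bot$. Then $z_0=0$, every step is open-loop, and $z_J\to L_p$. The optimal value is $(1-\gamma^J)V_{\max}$, so the regret tends to $V_{\max}-L_p$. ∎

For example, $\gamma=0.95$ and $\kappa=0.03$ give $\rho^*\approx7.64$ on a value range of $20$. The earlier bound is $12$.

## Complexity of Planning using Value of Information

This section first represents games by adaptive values. It then derives the lower bounds and contrasts them with the priced value.

### Game Representation

An *automaton* consists of a finite state set $Q$, an alphabet $\Sigma$, stochastic matrices $(M_\sigma)_{\sigma\in\Sigma}$, an initial distribution $\mu$, and a vector $f\in[0,1]^Q$. All entries are rational. A distribution $\nu$ is *accepting* if $\nu f\ge\frac12$.

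Call $\nu$ *$0$-winning* if it is accepting. For $n\ge1$, call it *$n$-winning* if $\nu M_\sigma$ is not $(n-1)$-winning for some letter $\sigma$. We say that *the first player wins $G_n$* if $\mu$ is $n$-winning. For even $n$, this means

$$
\exists\sigma_1\forall\sigma_2\cdots\exists\sigma_{n-1}\forall\sigma_n:\quad
\mu M_{\sigma_1}\cdots M_{\sigma_n}f\ge\tfrac12 .
$$

**Theorem 2 (Game Simulation).** *Fix rational $\kappa\in(0,1)$ and $\gamma\in(0,1]$. There are rational constants $v_1>v_2$ and a polynomial-time map from automata to MDPs with an entry state $e$, such that the following holds for every $n\ge1$.*

- *If the first player wins $G_n$, then $\hat V_{n+3}(e)=v_1$ and the first step is closed-loop.*
- *Otherwise, $\hat V_{n+3}(e)=v_2$ and the first step is open-loop.*

*Proof Sketch.* The full proof follows the references. The MDP runs the automaton next to a random key, and naming the key wins a prize. One observation reveals the key, so the closed-loop value is independent of the automaton. A waiting reward is chosen so that the test in (1) tolerates one delay of the observation but not two. The closed-loop beliefs are then the losing positions.

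These MDPs have a trivial optimal policy: observe the key and name it. All of the difficulty is introduced by the VOI test.

The gap $v_1-v_2$ may be small. However, recursion (4) has two attracting fixed points, which lets a ladder widen the gap.

**Lemma 1 (Amplification).** *Fix rational $0<\kappa<\gamma<1$ and $0<\varepsilon<\rho^*/2$. There are constants $c,z^+,z^-$ with $z^+-z^->2\varepsilon$, and a polynomial-time map from automata to MDPs, such that for every $n\ge1$,*

$$
\hat V_{n+c}(b_0)=\begin{cases}z^+,&\text{if the first player wins }G_n,\\ z^-,&\text{otherwise.}\end{cases}
$$

*Proof.* Define $p_0\in[0,1)$ by $L_{p_0}=L$. We claim that $\Delta_{p_0}(V_{\max})<0$. If $L=1$, then $p_0=0$ and $\Delta_0(V_{\max})=1-qV_{\max}<0$, because $\kappa<\gamma$. Otherwise $\Delta_{p_0}(0)>0=\Delta_{p_0}(L)$, and the claim follows because $\Delta_{p_0}$ is affine and $V_{\max}>L$.

Choose a rational $p>p_0$ so close to $p_0$ that $\Delta_p(V_{\max})<0$ and $V_{\max}-L_p>2\varepsilon$. The zero $z^\circ$ of $\Delta_p$ lies in $(L_p,V_{\max})$. There are two cases for (4).

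- If $z_j<z^\circ$, then $z_{j+1}=1+\gamma pz_j$ lies between $z_j$ and $L_p$. The sequence stays below $z^\circ$ and tends to $L_p$.
- If $z_j>z^\circ$, then $z_{j+1}=1+\gamma z_j\ge z_j$. The sequence stays above $z^\circ$ and tends to $V_{\max}$.

Connect rung $0$ to the state $e$ of Theorem 2 by $\ell$ deterministic steps, including the exit step, each paying $r_0$. With $n+3$ steps left at $e$,

$$
z_0=r_0(1-\gamma^\ell)V_{\max}+\gamma^\ell\hat V_{n+3}(e).
$$

Choose $r_0$ so that substituting $(v_1+v_2)/2$ for $\hat V_{n+3}(e)$ gives $z^\circ$. For large $\ell$ this $r_0$ lies in $(0,1)$, since it tends to $z^\circ/V_{\max}$. The two possible values of $z_0$ now lie on opposite sides of $z^\circ$. For a large constant $J$, the two resulting values of $z_J$ differ by more than $2\varepsilon$. Start at a state on rung $J$ and put $c=J+\ell+3$. ∎

### The Approximation Threshold

Theorem 1 suggests a crude estimate of the adaptive value: compute the optimal value and subtract $\rho^*/2$. The next theorem shows that, for $\kappa<\gamma<1$, no polynomial-time algorithm has a better worst-case guarantee unless P equals PSPACE.

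**Theorem 3 (Sharp Threshold).** *Fix rational $\kappa\in(0,1)$ and $\gamma\in(0,1]$, and let the horizon be given in unary.*

*(a) Deciding whether $\hat V_D(b_0)$ is at least a given rational is PSPACE-complete on MDPs. So is deciding whether the first step is closed-loop.*

*(b) Suppose $\kappa<\gamma<1$ and fix $\varepsilon>0$. Computing $\hat V_D(b_0)$ to within additive error $\varepsilon$ is PSPACE-hard on MDPs if $\varepsilon<\rho^*/2$. It takes polynomial time on MDPs if $\varepsilon\ge\rho^*/2$, and on all POMDPs if $\varepsilon>\rho^*/2$.*

*Proof Sketch.* The full proof follows the references. An automaton that tracks a random clause turns a quantified Boolean formula into a game $G_n$. Theorem 2 and Lemma 1 give hardness, and Theorem 1 gives the algorithms.

The hardness does not rely on near-ties in (1). The full proof shows that it persists if the algorithm may answer for any tolerance in a fixed interval around $\kappa$.

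### Convergence Analysis

Under discounting, the optimal value barely depends on the distant future. The adaptive value can depend on it at full strength.

**Theorem 4 (Long Horizons).** *Fix rational $0<\kappa<\gamma<1$ and $0<\varepsilon<\rho^*/2$.*

*(a) There is a single MDP for which computing $\hat V_D(b_0)$ to within $\varepsilon$, given only $D$ in binary, is EXPSPACE-hard. Exponential space suffices for exact computation on every POMDP.*

*(b) It is undecidable, given an MDP, whether $\hat V_D(b_0)$ converges as $D\to\infty$. This holds under the promise that the sequence is either eventually constant or eventually alternates between two values more than $2\varepsilon$ apart.*

*Proof Sketch.* The full proof follows the references. For (a), the players write the computation of an alternating Turing machine, and a fixed automaton checks it. The length of the game determines the machine's input. For (b), we reduce from emptiness of probabilistic automata.

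Since P differs from EXPSPACE, part (a) rules out a polynomial-time algorithm unconditionally. On the same MDP, a finite table gives $V_D^*(b_0)$ to within $\varepsilon$ for all $D$.

The construction also limits Monte Carlo estimation.

**Corollary 1.** *Fix $\kappa,\gamma,\varepsilon$ as in Theorem 4. For each even $n\ge2$ there are two MDPs, with $O(n)$ states and horizon $D=n+c$, with the following property. Suppose an estimator of $\hat V_D(b_0)$ takes values in $[0,V_{\max}]$ and accesses the model only through $N$ trajectories sampled from $b_0$. If its bias is at most $\varepsilon$ on both MDPs, then $N=\Omega((1-\kappa)^{-n})$.*

*Proof.* Take a one-letter automaton that counts up to $n$. Let $f=0$ below count $n$, and let $f(n)$ be either $0$ or $1$. Lemma 1 gives two MDPs with values $z^-$ and $z^+$. In the construction for Theorem 2, they differ only in rewards at count $n$, and each increment ends the process with probability $\kappa$. A trajectory therefore reaches count $n$ with probability at most $q^n$. Couple the two runs until this first happens. The expected outputs differ by at most $Nq^nV_{\max}$, and they must differ by at least $z^+-z^--2\varepsilon>0$. ∎

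VOIMCP is such an estimator when it is run with the same parameters on both MDPs. The constant in its fixed-$\kappa$ convergence bound must therefore grow exponentially with the horizon, even at a fixed discount factor.

### Pricing Observations

The priced backup (2) is monotone, so it cannot express the negation used in Theorem 2.

**Proposition 1.** *Let $\kappa\in[0,1]$ and $\gamma\in(0,1)$ be rational.*

*(a) A plan that follows the maximizing modes and actions in (2) earns at least $W_D(b_0)$. For $\kappa\in(0,1)$, its regret is thus at most $\rho^*$.*

*(b) For $D\ge d$, we have $0\le W_D-W_d\le\gamma^dV_{\max}$. For fixed $\gamma$ and $\varepsilon>0$, the value $W_D(b_0)$ can be computed to within $\varepsilon$ in polynomial time on all POMDPs, even with a binary horizon.*

*(c) On MDPs with a unary horizon, deciding whether $W_D(b_0)$ is at least a given rational is in NP.*

*Proof.* A plan chooses an action and a mode at each step, and it sees observations only at closed-loop steps. Let $m_t$ count its closed-loop steps among $0,\dots,t$. Equation (2) is the dynamic program for maximizing $\mathbb E\sum_{t<D}\gamma^tq^{m_t}r_t$. Dropping the factors $q^{m_t}$ gives (a), and Theorem 1 bounds the regret.

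Truncating the sum gives the inequality in (b). A tree of constant depth has polynomial size, which gives the algorithm.

In an MDP, the belief after a closed-loop step is a single state. An optimal plan is therefore specified by one action sequence for $b_0$ and one for each pair of a state and a remaining horizon. Each sequence ends at the next closed-loop step or at the horizon. This certificate has polynomial size and can be evaluated by backward induction, which proves (c). ∎

## Conclusion

The adaptive VOI backup can solve two-player games inside a fully observable one-player problem. As a result, its value is harder to compute than either value it interpolates. For $\kappa<\gamma$, the best worst-case guarantee available in polynomial time is the one supplied by the regret bound, unless P equals PSPACE. Retaining the penalty in the backed-up value restores convergence and constant-error approximability, with the same regret guarantee.

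These are worst-case results about the fixed-$\kappa$ target. They are consistent with good empirical performance of VOIMCP, and they do not concern its annealed variant, whose target is $V^*$. We leave open the exact approximation threshold for $\kappa\ge\gamma$ and for signed rewards. Theorem 2 already gives hardness for some constant error in both cases.

## Proof of Theorem 2

**Choosing the constants.** Put $\beta=\gamma q\in(0,1)$. For $u\in[0,1]$, define

$$
g(v)=(1-\beta)u+\beta v,\qquad v_j=u+\beta^j(1-u).
$$

Thus $v_0=1$ and $g(v_j)=v_{j+1}$. The quantity $qv_1-(v_2+v_3)/2$ is affine in $u$. At $u=0$ it equals $q\beta-(\beta^2+\beta^3)/2$, which is positive because $\beta\le q$ and $\beta<1$. At $u=1$ it equals $-\kappa$. Fix $u\in(0,1)$ to be its rational zero. With $\theta=qv_1$, we obtain

$$
1>v_1>v_2>\theta>v_3>u>0.
$$

For $\delta>0$, put $v_1'=g(1-\delta)$ and $\theta'=qv_1'<\theta$. Fix a rational $\delta\le\gamma$ small enough that

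$$
v_1'>v_2,\qquad g(v_1')>\theta,\qquad \theta'>v_3,\qquad 3\theta'\ge\theta.
$$

All four hold strictly in the limit $\delta\to0$. The first implies $1-\delta>v_1$. Finally, fix an integer $K\ge1/v_3$.

**The MDP.** The states are $e$, $\top$, $\bot$, and the pairs $(s,k)\in Q\times\{1,\dots,K\}$. The actions at $(s,k)$ are as follows.

| Action | Reward | Next state |
|---|---|---|
| letter $\sigma$ | $(1-\beta)u$ | $(s',k)$ with probability $qM_\sigma(s,s')$, otherwise $\bot$ |
| stop | $\theta'+(\theta-\theta')(f(s)-\frac12)$ | $\bot$ |
| guess $k$ | $1-\delta$ | $\top$ |
| any other guess | $0$ | $\bot$ |

At $\top$, every action pays $\delta/\gamma$ and moves to $\bot$. At $e$, every action pays $(1-\beta)u$. It then moves to $(s,k)$ with probability $q\mu(s)/K$, and otherwise to $\bot$. All rewards lie in $[0,1]$, and stopping pays at most $(\theta+\theta')/2<\theta$.

**Values when the key is known.** By induction $V_d^*(s,k)\le1$, since a letter is worth at most $g(1)$, stopping less than $\theta$, and a guess at most $1$. For $d\ge2$, the correct guess has open-loop value $1$. Since $F(x,y)\ge x$, and $\hat V_d\le V_d^*$ by the first paragraph of the proof of Theorem 1, we have $\hat V_d(s,k)=1$ for $d\ge2$. Also, $\hat V_1(s,k)=1-\delta$.

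**Values when the key is unknown.** Let $b_\nu$ be the product of a distribution $\nu$ on $Q$ and a uniform key. Write $U_d(\nu)=\hat V_d(b_\nu)$. At $b_\nu$, the actions have the following values.

- A guess is worth at most $1/K\le v_3$ in either mode.
- Stopping is worth $\theta'+(\theta-\theta')(\nu f-\frac12)$ in either mode. This is below $\theta$, and it is at least $\theta'$ exactly when $\nu$ is accepting.
- By (3), a letter $\sigma$ has open-loop value $g(U_{d-1}(\nu M_\sigma))$.
- A letter has closed-loop value $v_1'$ if $d=2$, and $v_1$ if $d\ge3$.

So the closed-loop backup is $v_1'$ at $d=2$ and $v_1$ at $d\ge3$. The corresponding thresholds in (1) are $\theta'$ and $\theta$.

We prove by induction on $n$ that

$$
U_{n+2}(\nu)\ \begin{cases}
\le v_2,&\text{if }\nu\text{ is }n\text{-winning},\\
=v_1',&\text{if it is not, and }n=0,\\
=v_1,&\text{if it is not, and }n\ge1.
\end{cases}
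\tag{5}
$$

**Leaf level.** Every expected immediate reward at $b_\nu$ is below $\theta$, so $U_1<v_2$. At $d=2$, every letter therefore has open-loop value below $g(v_2)=v_3<\theta'$. Only stopping can reach the threshold $\theta'$, and it does so exactly when $\nu$ is accepting. In that case $U_2(\nu)<\theta<v_2$. Otherwise $U_2(\nu)=v_1'$.

**Recursion.** Let $n\ge1$. By the induction hypothesis, a letter leading to an $(n-1)$-winning distribution has open-loop value at most $g(v_2)=v_3<\theta$. Any other letter has open-loop value in $[g(v_1'),v_2]\subset(\theta,v_2]$. Stopping and guessing are worth less than $\theta$.

The open-loop backup thus reaches $\theta$ exactly when $\nu$ is $n$-winning, and it is then at most $v_2$. Otherwise the step is closed-loop and has value $v_1$. This proves (5).

**Completing the proof.** At the entry state,

$$
\hat V_{n+3}(e)=F\big(g(U_{n+2}(\mu)),\,v_1\big).
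$$

If $\mu$ is $n$-winning, the first argument is at most $v_3<\theta$. The step is closed-loop with value $v_1$. Otherwise, since $n\ge1$, the first argument is $v_2>\theta$. The step is open-loop with value $v_2$. ∎

**Absolute thresholds.** The proof also covers the test $x\ge y-\bar\kappa$ of Flaspohler, Roy, and Fisher, for $\gamma<1$ and rational $0<\bar\kappa\le\gamma(1-\gamma)$. Replace the survival probability $q$ by $1$, so that $\beta=\gamma$ and (3) is not needed. Put $\theta=v_1-\bar\kappa$ and $\theta'=v_1'-\bar\kappa$, and choose $u\in(0,1)$ with $(1-u)\gamma(1-\gamma)(2+\gamma)/2=\bar\kappa$. Then $\theta=(v_2+v_3)/2$ again, and the remaining steps are unchanged.

## Proof of Theorem 3

**Upper bounds.** Extend $\hat V_d$ to nonnegative vectors by positive homogeneity. Recursion (1) can then be evaluated on unnormalized beliefs, with no divisions. If $B$ is a common denominator of the input numbers, $\kappa$, and $\gamma$, then every intermediate number is at most $D$ and has a denominator dividing $B^{O(D)}$. Depth-first evaluation therefore uses space polynomial in $D$ and the model size.

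By Theorem 1, $V_D^*(b_0)-\rho^*/2$ is within $\rho^*/2$ of $\hat V_D(b_0)$. On MDPs it is computable in polynomial time. For a POMDP and $\varepsilon>\rho^*/2$, choose a constant $d$ with $\gamma^dV_{\max}\le\varepsilon-\rho^*/2$, and use $V^*_{\min\{d,D\}}$ in place of $V_D^*$.

**Hardness.** It is PSPACE-complete to decide a formula $\exists x_1\forall x_2\cdots\forall x_n\,\varphi$, where $n$ is even and $\varphi$ is a conjunction of $m$ clauses. Put $\eta=1/(4m)$.

Build an automaton over $\{0,1\}$ that chooses a uniformly random clause and counts letters up to $n$. It records whether the assignment read so far satisfies that clause. Set $f=\frac12+\eta$ if it does, and $f=0$ otherwise.

A satisfying assignment gives $\nu f=\frac12+\eta$. An assignment that falsifies at least a $4\eta$ fraction of the clauses gives

$$
\nu f\le(1-4\eta)(\tfrac12+\eta)\le\tfrac12-\eta .
$$

Hence the first player wins $G_n$ exactly when the formula is true. Theorem 2 gives (a), and Lemma 1 gives the hardness in (b). ∎

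**Robustness in $\kappa$.** Condon et al. (1995) prove that, for some constant $\eta>0$, it is PSPACE-hard to distinguish true quantified 3-CNF formulas from those in which the universal player can falsify a $4\eta$ fraction of the clauses. Use this $\eta$ above.

At the leaf level of Theorem 2, every comparison then has margin at least $\min\{\theta'-v_3,(\theta-\theta')\eta\}$. At higher levels the margin is at least $\min\{g(v_1')-\theta,\ \theta-v_3,\ (\theta-\theta')/2\}$. The ladder adds a constant number of strict comparisons, and the values at known keys do not depend on the tolerance. Consequently, the same MDP has the same value $z^\pm$ for every tolerance in a fixed interval around $\kappa$.

## Proof of Theorem 4

The exponential space bound was proved under Theorem 3. For the hardness in (a), we construct one automaton whose games, indexed by $n$ in binary, are EXPSPACE-hard.

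**Linear functions of words.** Call $h:\Sigma^*\to\mathbb Z$ *linear* if

$$
h(\sigma_1\cdots\sigma_n)=\alpha A_{\sigma_1}\cdots A_{\sigma_n}\phi
$$

for fixed integer vectors $\alpha,\phi$ and integer matrices $A_\sigma$. Direct sums and Kronecker products show that linear functions are closed under sums, differences, and products. They include constants and indicators of regular languages.

They also include the length and the base-$B$ value of the output of a deterministic finite transducer. To see this, store $(1,X)$ in a block indexed by the transducer's current state, and zero in all other blocks. Appending a fixed string changes the length or value $X$ affinely. With nonzero digits, two outputs have the same value only if they are equal.

Every linear $h$ is realized by an automaton (Turakainen 1969). Use states $i^+,i^-$ for each coordinate $i$, and one absorbing state. Fix a small rational $\lambda>0$.

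- Start in $i^{\operatorname{sgn}\alpha_i}$ with probability $\lambda|\alpha_i|$.
- On letter $\sigma$, move from $i^s$ to $j^{\,s\cdot\operatorname{sgn}A_\sigma(i,j)}$ with probability $\lambda|A_\sigma(i,j)|$.
- Send all remaining probability to the absorbing state, where $f=\frac12$.
- Set $f(i^\pm)=\frac12\pm\lambda\phi_i$.

After a word $w$ of length $n$, we have $\nu f=\frac12+\lambda^{n+2}h(w)$. So $\nu$ is accepting exactly when $h(w)\ge0$.

**The machine.** EXPSPACE equals alternating exponential time (Chandra, Kozen, and Stockmeyer 1981). By padding, some EXPSPACE-complete language $\Lambda$ of nonempty binary strings $\omega$ is decidable in alternating time $O(2^{|\omega|})$. Let $N(\omega)\ge2$ be the integer with binary expansion $1\omega$.

There is a one-tape alternating machine that starts on $N$ blank cells with marked ends, counts the cells to recover $\omega$, and decides $\Lambda$. With a large enough alphabet it stays on these cells, and it halts within $N^k$ steps for a fixed $k$. We may assume that each step is determined by an existential bit $x$ followed by a universal bit $y$, and that halted configurations repeat.

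Encode configurations as words of length $N$ over an alphabet $\Gamma$. Each cell of the successor $\operatorname{next}_{x,y}(C)$ depends only on $x$, $y$, and the corresponding cell of $C$ and its neighbors. Extend this local rule to a length-preserving map on all nonempty words over $\Gamma$.

**Checking a computation.** Let $\Sigma$ be the disjoint union of $\Gamma$ and $\{0,1,\#\}$. Call a word *valid* if it satisfies three conditions.

1. Its length is even, and its odd-position letters spell $x_1C_0\,x_2C_1\cdots x_TC_{T-1}\,\#\,C_T$, with $T\ge1$, bits $x_i$, and $C_i\in\Gamma^+$. The word $C_0$ is an initial configuration, and $C_T$ contains an accepting state.
2. Let $y_i=1$ if the letter immediately after $x_i$ is $1$, and $y_i=0$ otherwise. Then
$$
\operatorname{next}_{x_1,y_1}(C_0)\#\cdots\operatorname{next}_{x_T,y_T}(C_{T-1})\#=C_1\#\cdots C_T\#.
$$
3. $T=|C_0|^k$.

Condition 1 is regular. Let $\chi$ be its indicator. Both sides of condition 2 are outputs of deterministic finite transducers, with values $X$ and $Y$. The numbers $T$ and $|C_0|$ are output lengths of such transducers. Extend the transducers arbitrarily to words that fail condition 1. Then

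$$
h=1-2\big[(1-\chi)+(X-Y)^2+(T-|C_0|^k)^2\big]
$$

is linear. It equals $1$ on valid words and is negative on all others. Fix the automaton that realizes $h$.

**Completing the proof of (a).** In a valid word, all configurations have a common length $N$, so the word has length

$$
n_N=2(N^k+1)(N+1).
$$

This is strictly increasing in $N$. The valid words of length $n_N$ therefore encode exactly the accepting runs on $N$ cells.

If the machine accepts on $N$ cells, the first player wins $G_{n_N}$ by following an accepting strategy for the bits $x_i$ and writing the true configurations. If it rejects, the second player answers each $x_i$ according to a refuting strategy, and no resulting word is valid.

Thus $\omega\in\Lambda$ exactly when the first player wins $G_{n_{N(\omega)}}$. Apply Lemma 1 to the fixed automaton. The horizon $n_{N(\omega)}+c$ can be written in binary in time polynomial in $|\omega|$, which proves (a).

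**Proof of (b).** It is undecidable whether a rational probabilistic automaton accepts some word with probability at least a given rational $t\in(0,1)$ (Paz 1971; see Gimbert and Oualhadj 2010). Replacing $f$ by $\frac12+\frac12(f-t)$ makes the cutpoint $\frac12$.

Add a letter that acts as the identity. Then add a parity bit, apply only the letters in odd positions, and set $f=0$ after an odd number of letters.

For odd $n$, the final distribution is never accepting, so the first player wins $G_n$. For even $n$, the first player wins exactly when the original automaton accepts some word of length at most $n/2$.

Apply Lemma 1. If some word is accepted, then $\hat V_D(b_0)=z^+$ for all large $D$. Otherwise the sequence alternates between $z^+$ and $z^-$ for all $D>c$. ∎
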